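# Multi-market CVaR Portfolio Optimization: Complexity under Piecewise Rational Fee Tables and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-market model of Nasini, Labbé and Brotcorne, a headquarter splits a budget among fee-charging affiliates and selects a common limit on their conditional value at risk. The known NP-hardness proof fixes this limit and tailors the fee of each market to the instance. We classify the complexity of the finite-scenario problem when the limit is endogenous, the total budget is part of the input, and all markets apply one fixed fee table. The table may be any non-increasing piecewise rational function with rational data and values in $[0,1)$. The problem is a linear program if the table is constant, and is strongly NP-hard otherwise. For step tables it is polynomial when the number of markets is bounded. For all other tables it is strongly NP-hard with only two markets. We also give an approximation scheme, polynomial in the input size and $1/\varepsilon$, that meets all constraints exactly and whose payoff error is at most an $\varepsilon$ fraction of the return term of an optimal solution. For non-constant step tables, no polynomial algorithm bounds the error relative to the optimal payoff itself, unless P = NP.

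*Keywords:* Portfolio optimization; Conditional value at risk; Management fees; Strong NP-hardness; Approximation scheme

## 1. Introduction

Investors who delegate portfolio selection often obtain lower fees on larger mandates. Such discounts reward the concentration of capital, while a cap on the loss of each manager rewards its dispersion.

Nasini et al. (2022) modelled this conflict as a game between a multinational investment company (MIC) and specialized agents (SAs) in $m$ markets. The MIC chooses budget shares $z_1,\dots,z_m$ and a limit $\Theta$ on the conditional value at risk (CVaR) of every local loss. The SA of market $k$ builds a portfolio and keeps a fraction $\delta_k(z_k)$ of its expected return.

Their complexity theorem (Proposition 4 in the preprint, whose numbering we use) states that the recognition problem is NP-complete for a fixed $\Theta>1$, one asset per market, and the fees
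$$\delta_k(z)=1-\frac{\min\{z(1-\tilde r_k)/\Theta,\,1\}}{\hat r_k}.$$
Here $\hat r_k$ and $\tilde r_k$ are the mean and the tail mean of the asset. These fees depend on the returns and on $\Theta$, and the reduction generally needs returns below $-100\%$. The result covers neither an endogenous risk limit nor the common step fees used in their algorithms.

This work treats both, for finitely many scenarios. A *fee table* gives the fee as a non-increasing piecewise rational function of the amount invested, with values in $[0,1)$. The total budget is part of the input. Our contribution has three parts.

- For **every** non-constant table, applied in all markets, the problem with endogenous $\Theta$ is **strongly** NP-hard. This holds for every fixed rational confidence level and risk weight in $(0,1)$, with returns bounded below by $-100\%$.
- We determine how many markets hardness requires. A non-constant step table can be handled in time $2^{O(m)}$ times a polynomial, and the exponent cannot be $o(m)$ under the Exponential Time Hypothesis (ETH). Every table that is not a step function, such as a linear or graduated one, is strongly NP-hard with **two markets**.
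- We give a fully polynomial scheme that respects the budget and the CVaR limits exactly and loses at most an $\varepsilon$ fraction of the return term. It also covers market-specific step fees.

Section 2 discusses earlier work and Section 3 states the model. Section 4 contains the classification, Section 5 the approximation scheme, and Section 6 some open questions. Proofs are deferred to Appendix A.

## 2. Literature review

Three lines of research bear on our results.

**Decentralized portfolio optimization.** Benita et al. (2019) and Leal et al. (2020) studied bilevel portfolio models with intermediaries. Benita et al. (2021) reduced a bargaining variant to a convex separable knapsack problem. The closest work is Nasini et al. (2022), and we know of no stronger complexity result for their model. In a footnote they observe that smooth fees give an indefinite Hessian, and they recall the hardness of indefinite quadratic programming. Our two-market result supplies a reduction in that direction.

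**Hardness of low-dimensional nonconvexity.** Quadratic programming is NP-hard with one negative eigenvalue (Pardalos & Vavasis 1991). So are the minimization of a product of two linear functions (Matsui 1996) and bilevel linear programming with one leader variable (Sugishita & Carvalho 2025). Those reductions choose the objective and the polytope. Here the nonlinearity is prescribed, and each market has only a budget constraint and a CVaR constraint.

We borrow three devices from this literature. Lemma 2 is a version of Matsui's inequality for geometric weights. The encoding by reciprocals of primes is due to Wojtczak (2018), who also pointed out that strong NP-hardness with rational data is compatible with a fully polynomial approximation scheme. Replacing long coefficients by chains of auxiliary variables is standard; see Sugishita & Carvalho (2025) or Del Pia & Khajavirad (2026).

**Approximation of nonlinear knapsack problems.** Profit rounding (Ibarra & Kim 1975) underlies our scheme. Approximation schemes are known for concave knapsack problems (Hochbaum 1995) and for procurement with quantity discounts (Kothari et al. 2005, Burke et al. 2008). In our setting, extra budget can lower a market's return, the budget must be spent exactly, and $\Theta$ links all markets. Della Croce et al. (2017) proved a negative approximation result for a knapsack problem with a subtracted bottleneck penalty. Guarantees that discount only one term of the objective appear in Sviridenko et al. (2017).

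## 3. Baseline model

We keep the notation of Nasini et al. (2022) where possible.

**Sets:**
- markets $k=1,\dots,m$, each with $n_k$ assets and types $t=1,\dots,\tau_k$.

**Parameters:**
- $\alpha,\beta\in(0,1)$, the confidence level and the weight on return, with $\lambda=(1-\beta)/\beta$;
- $p_{kt}$, the probability of type $t$ in market $k$;
- $\mathbf R_{kt}$, the return vector, given by a finite list of scenarios and probabilities, with mean $\hat{\mathbf r}_{kt}$.

**Decision variables:**
- the risk limit $\Theta$, the budget shares $z_k$ and the portfolios $\mathbf x_{kt}$.

**Functions:**
- the fee $\delta_k$ and the share $g_k=1-\delta_k$ kept by the MIC.

All data are rational. Following Rockafellar & Uryasev (2002), the CVaR of the loss $z-\mathbf R_{kt}^\top\mathbf x$ is $z+\rho_{kt}(\mathbf x)$, where
$$\rho_{kt}(\mathbf x)=\min_\eta\Big\{\eta+\frac1{1-\alpha}\,\mathbb E\big[(-\mathbf R_{kt}^\top\mathbf x-\eta)^+\big]\Big\}.\tag{1}$$
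The function $\rho_{kt}$ is positively homogeneous, has a linear programming (LP) representation of polynomial size, and satisfies $\rho_{kt}(\mathbf x)\ge-\hat{\mathbf r}_{kt}^\top\mathbf x$.

By Proposition 3 of Nasini et al. (2022), the optimistic bilevel problem has the same solutions as its high point relaxation. With the net return $F(\mathbf z,\mathbf x)=\sum_{k,t}p_{kt}\,g_k(z_k)\,\hat{\mathbf r}_{kt}^\top\mathbf x_{kt}$, this relaxation is
$$\phi=\max\ \beta F(\mathbf z,\mathbf x)-(1-\beta)\Theta\tag{2a}$$
subject to
$$\mathbf x_{kt}\ge0,\qquad \mathbf 1^\top\mathbf x_{kt}\le z_k,\qquad z_k+\rho_{kt}(\mathbf x_{kt})\le\Theta\qquad\text{for all }k,t,\tag{2b}$$
$$\mathbf z\ge0,\qquad \mathbf 1^\top\mathbf z=1,\qquad\Theta\ge0.\tag{2c}$$

A **fee table** is a non-increasing function $\delta:[0,\infty)\to[0,1)$ with rational breakpoints $0=\nu_1<\dots<\nu_L$. On each interval $[\nu_\ell,\nu_{\ell+1})$, where $\nu_{L+1}=\infty$, it is a rational function with rational coefficients. It is a **step table** if every piece is constant. We write $g=1-\delta$.

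For example, a graduated fee charges the rate $d_1$ on the first $\nu$ units and $d_2<d_1$ on the rest. Then $\delta(v)=d_2+(d_1-d_2)\nu/v$ for $v\ge\nu$, so it is not a step table.

For fixed $\alpha,\beta,\delta$, problem **MICP[$\delta$]** takes as input the markets, a total budget $B>0$ and a target $K$. It asks whether $\phi\ge K$ when $\delta_k(z)=\delta(Bz)$ for every $k$. *Strong* NP-hardness means hardness when all numerators and denominators are written in unary.

Our approximation scheme allows more general fees. A fee $\delta_k:[0,1]\to[0,1)$ is **regular** if:

- it is non-increasing and can be evaluated exactly in polynomial time at rational points;
- it comes with a rational partition of $[0,1)$ into intervals $[c,c')$ and a rational Lipschitz constant valid on each interval.

The fees $\delta(Bz)$ are regular, since a bounded rational function on an interval has a bounded derivative. So are right-continuous non-increasing step fees below $1$ that are listed in the input.

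## 4. Structural properties and solvability

Define the gross return of market $k$ by
$$V_k(z,\Theta)=\sum_t p_{kt}\max\{\hat{\mathbf r}_{kt}^\top\mathbf x:\ \mathbf x\ge0,\ \mathbf 1^\top\mathbf x\le z,\ z+\rho_{kt}(\mathbf x)\le\Theta\},$$
wherever all these programs are feasible.

**Proposition 1 (Value functions).** *For $\Theta\ge0$, the values $z\in[0,1]$ at which $V_k(z,\Theta)$ is defined form an interval $[0,u_k(\Theta)]$. On its domain, $V_k$ is continuous, concave, non-negative and non-decreasing in $\Theta$. For regular fees, the maximum in (2) is attained.*

With a step table, the only nonconvex decision is the step that each market reaches.

**Proposition 2 (Tractable cases).** *For $m=1$, problem (2) is an LP. For a step table with $L$ steps, it is solved by $L^m$ LPs of polynomial size, and by polynomially many if $B$ is bounded. For step tables, MICP[$\delta$] belongs to NP.*

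Under ETH, this enumeration is optimal up to the base of the exponential.

**Proposition 3 (Step tables).** *Fix rational $\alpha,\beta\in(0,1)$ and a non-constant step table $\delta$. Then MICP[$\delta$] is strongly NP-complete, even with $K=0$ and with one asset, one type and two scenarios per market. Under ETH, it cannot be solved in time $2^{o(m)}$ times a polynomial in the input size.*

The main difficulty is that the MIC can change $\Theta$, which rescales the capacity of every market. The proof adds anchor markets under which the payoff is negative for all but one value of $\Theta$. At that value, each remaining market either stays at its own best size or is enlarged just enough to earn the discount.

For the other tables, the number of markets is not the source of hardness.

**Proposition 4 (Two markets).** *Fix rational $\alpha,\beta\in(0,1)$ and a fee table $\delta$ that is not a step table. Then MICP[$\delta$] is strongly NP-hard, even with two markets, one type per market, and constants $B$ and $K$ that depend only on $\alpha,\beta,\delta$.*

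Near an equal split of the budget, a sloped fee creates a product term between the budget imbalance and the risk allowance of one market. Optimizing the imbalance leaves a convex quadratic gain in that allowance. We design the scenarios so that this gain can cover the cost of the risk exactly when a SUBSET SUM instance is solvable.

In both reductions, all returns are at least $-1$ and every non-zero portfolio has $\rho(\mathbf x)>0$. Propositions 2–4 combine into the main result.

**Theorem 1 (Classification).** *Fix rational $\alpha,\beta\in(0,1)$ and a fee table $\delta$ as defined in Section 3. The complexity of MICP[$\delta$] is as follows, where $m_0\ge2$ is any constant.*

| Fee table | One market | At most $m_0$ markets | Any number of markets |
|---|---|---|---|
| Constant | polynomial | polynomial | polynomial |
| Non-constant step | polynomial | polynomial | strongly NP-complete |
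| Any other | polynomial | strongly NP-hard | strongly NP-hard |

## 5. Solution strategy and optimality bounds

The $\gamma$-bounds of Nasini et al. (2022) enclose $\phi$, but their gap cannot be prescribed in advance. The next result reaches any requested accuracy.

**Theorem 2 (Approximation).** *Let the fees be regular, possibly different across markets, and let $\varepsilon\in(0,1)$. Each of the following can be computed in time polynomial in the input size and $1/\varepsilon$.*

*(i) Given a rational $\Theta$ for which (2b)–(2c) is feasible, a feasible $(\mathbf z,\mathbf x)$ whose net return is at least $1-\varepsilon$ times the largest possible under $\Theta$.*

*(ii) A feasible $(\mathbf z,\mathbf x,\Theta)$ such that, for every feasible $(\mathbf z',\mathbf x',\Theta')$,*
$$\beta F(\mathbf z,\mathbf x)-(1-\beta)\Theta\ \ge\ (1-\varepsilon)\,\beta F(\mathbf z',\mathbf x')-(1-\beta)\Theta'.$$

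*In both cases every $\mathbf x_{kt}$ is a best response of its SA.*

Budget shares cannot simply be rounded. Rounding down may forfeit a discount, and rounding up may exceed the budget. We therefore round the returns and the unused capacities $u_k-z_k$, and keep the shares exact. Any unspent budget is then distributed in proportion to unused capacity, at a cost controlled by concavity.

Two natural strengthenings of Theorem 2 are ruled out.

**Corollary 1 (Limits of approximation).** *Fix rational $\alpha,\beta\in(0,1)$ and assume P $\ne$ NP.*

*(i) For no non-constant table can the guarantee of Theorem 2(ii) be achieved in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(ii) For no non-constant step table is there a polynomial algorithm that always finds a feasible solution of payoff at least $\phi-C|\phi|$, even if the finite factor $C$ depends on the instance.*

## 6. Conclusions

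We have classified the finite-scenario multi-market problem, with an endogenous risk limit, over all piecewise rational fee tables in the sense of Section 3. Every volume discount in this class makes the problem strongly NP-hard, and the shape of the discount decides whether two markets suffice. In all cases, the error can be reduced to an $\varepsilon$ fraction of the return term in fully polynomial time.

The following questions are not settled here.

- Proposition 4 uses many assets in one market. Which non-step tables remain hard with a single asset per market?
- Our results concern the budget equation (2c), as does the hardness theorem of Nasini et al. (2022). Is the classification the same when part of the budget may be withheld?

## Appendix A: Proofs

We use three standard facts.

- A rational LP can be solved in polynomial time. If it has an optimal solution, it has one of polynomial encoding length (Schrijver 1986).
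- SUBSET SUM and EXACT COVER BY 3-SETS are NP-complete (Garey & Johnson 1979).
- Under ETH, SUBSET SUM with $n$ items cannot be solved in time $2^{o(n)}$ times a polynomial. This follows from the sparsification lemma (Impagliazzo et al. 2001) and the textbook reduction from 3-SAT, which has two items per variable and per clause.

Auxiliary notation is local to each proof.

### Proof of Proposition 1

Each maximum defining $V_k$ is the value of a bounded LP whose right-hand side is linear in $(z,\Theta)$. It is therefore concave and continuous on a polyhedral domain. This domain contains $(0,\Theta)$ for $\Theta\ge0$, and raising $\Theta$ relaxes the LP.

If $z\le\Theta$, then $\mathbf x=0$ is feasible. If $z>\Theta$, every feasible $\mathbf x$ has $\hat{\mathbf r}_{kt}^\top\mathbf x\ge-\rho_{kt}(\mathbf x)\ge z-\Theta>0$. Hence $V_k\ge0$.

Problem (2) amounts to maximizing $\beta\sum_k g_k(z_k)V_k(z_k,\Theta)-(1-\beta)\Theta$. Each $g_k$ is non-decreasing and right-continuous, so this function is upper semicontinuous. Let $\Theta_1$ be one plus the largest absolute scenario return. The risk constraints are redundant for $\Theta\ge\Theta_1$, so we may restrict to the non-empty compact set where $\Theta\le\Theta_1$. ∎

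### Proof of Proposition 2

If $m=1$, then $z_1=1$ and the fee is a constant.

For a step table and a vector $(\ell_1,\dots,\ell_m)$, add the constraints $Bz_k\ge\nu_{\ell_k}$ to (2) and replace $g_k(z_k)$ by $g(\nu_{\ell_k})$. This gives an LP. Its value is at most $\phi$, because $g$ is non-decreasing and $V_k\ge0$. It equals $\phi$ for the steps reached by an optimal solution. The vector $(\ell_k)$ is thus also an NP certificate.

If $L\ge2$, a feasible LP has at most $\lfloor B/\nu_2\rfloor$ indices $\ell_k>1$. This leaves at most $(mL)^{\lfloor B/\nu_2\rfloor}$ vectors. ∎

### Proof of Proposition 3

**Step 1: the source problem.** In BALANCED SUM we are given rationals $w_1,\dots,w_n\in[-1,1]$ and an integer $1\le q\le n$. The question is whether some $q$ of the $w_k$ sum to zero.

This problem is strongly NP-hard, by the device of Wojtczak (2018). Take triples $S_1,\dots,S_n$ in the ground set $\mathbb Z/3q\mathbb Z$, with $q\le n$. Let $\pi_e$ be the first $3q$ primes above $n+3$, and put
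$$w_k=\sum_{e\in S_k}\Big(\frac1{\pi_e}-\frac1{\pi_{e+1}}\Big).$$
Numerators and denominators are polynomially bounded. If a subfamily covers $e$ exactly $c_e$ times, its sum is $\sum_e(c_e-c_{e-1})/\pi_e$. This vanishes only if each $\pi_e$ divides $c_e-c_{e-1}$, and hence exactly when all $c_e$ are equal. For a subfamily of $q$ triples, this means an exact cover.

SUBSET SUM with $n'$ items and target $b$ also reduces to BALANCED SUM with $n=2n'$ and $q=n'$. Append $n'$ zeros, subtract $b/n'$ from every number, and rescale.

It therefore suffices to reduce BALANCED SUM to MICP[$\delta$] with $m=O(n)$, preserving polynomial bounds on the numbers.

**Step 2: single-asset markets.** Let $a\in(1/2,1)$, $r>0$ and $c=(1-a)/a$. Consider an asset that returns $-c$ with probability $1-\alpha$ and $(r+(1-\alpha)c)/\alpha$ with probability $\alpha$. Its mean is $r$ and $\rho(x)=cx$. The market is feasible exactly for $0\le z\le\Theta$, and
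$$V(z,\Theta)=\Theta\,v(z/\Theta),\qquad v(y)=r\min\Big\{y,\ \frac{a(1-y)}{1-a}\Big\}.$$
We call $a$ the *peak* of the market.

**Step 3: constants of the table.** Let $\nu$ be the last jump of $g$. Thus $g=g^+$ on $[\nu,\infty)$ and $g=g^-$ on some interval $[\nu',\nu)$, with $0<g^-<g^+$. Choose a rational $\bar a\in(1/2,1)$ with $\bar a\nu>\nu'$, and consider the equation
$$(g^-r-1)\,a=g^+r\,\frac{a(1-T_0)}{1-a}-T_0.\tag{3}$$
For $a=\bar a$ and $r=2/g^-$, the left side is $\bar a$. The right side is affine in $T_0$, exceeds $\bar a$ at $T_0=\bar a$, and is negative at $T_0=1$. So there is a rational solution $T_0\in(\bar a,1)$. Fix it and put $d=T_0-\bar a$.

Solving (3) for $r$ gives the rational function
$$r(a)=\frac{T_0-a}{a\,\big(g^+(1-T_0)/(1-a)-g^-\big)},\qquad r(\bar a)=\frac2{g^-}.$$
By continuity, there is a rational $\eta\in(0,d)$ such that $|a-\bar a|\le\eta$ implies
$$\tfrac12<a<T_0,\qquad a\nu>\nu',\qquad 1<g^-r(a)\le3.$$
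Finally, set
$$\Lambda=1+\frac{3g^+}{g^-(1-T_0)},\qquad R=\frac{14}{g^+-g^-}.$$

**Step 4: the instance.** Markets $k=1,\dots,n$ are *items*, with
$$a_k=\bar a-\eta w_k/n,\qquad r_k=r(a_k),\qquad M_k=(g^-r_k-1)a_k\in(0,2).$$
Since $\eta<d$, every $I\subseteq\{1,\dots,n\}$ satisfies
$$\sum_{k\in I}(T_0-a_k)=qd\iff |I|=q\ \text{ and }\ \sum_{k\in I}w_k=0.\tag{4}$$

Add $N=\lceil\Lambda+1\rceil n$ *anchors* with peak $T_0$, so that $m=n+N$. For $j\le n$, anchor $n+j$ has $r_{n+j}=R+(2-M_j)/(g^+T_0)$. The other anchors have $r_k=R$. For every anchor put $M_k=(g^+r_k-1)T_0$. Define
$$Q=m-\frac{qd}{T_0},\qquad W=\sum_{k=1}^mM_k+QT_0=N(g^+R-1)T_0+2n+QT_0.$$
Since $d<T_0$, we have $n\Lambda<N\le Q\le m\le2N$.

In the instance, market $k$ has the stated peak and mean $\lambda r_k/W$. The budget is $B=\nu Q$ and the target is $K=0$. Each number is a fixed rational function of $n$, $q$ and at most one $w_k$, so polynomial bounds are preserved.

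**Step 5: the payoff.** Let $v_k$ be the function of Step 2 with the peak of market $k$ and $r=r_k$. Substitute $y_k=z_k/\Theta$ and $T=1/(Q\Theta)$. Feasible pairs $(\mathbf z,\Theta)$ correspond exactly to
$$\mathbf y\in[0,1]^m,\qquad T>0,\qquad\sum_ky_k=QT.$$
In particular $T\le2$. Put $\psi_k(y,T)=g(\nu y/T)\,v_k(y)-y$. Under best responses, the payoff is $(1-\beta)\Theta\,\Gamma/W$, where
$$\Gamma=\sum_k\big(\psi_k(y_k,T)-M_k\big)+Q(T-T_0).$$

The following bounds hold.

- (a) For an anchor, $\psi_k\le g^+v_k(y)-y\le M_k$. The last inequality is strict unless $y=T_0$.
- (b) For an item with $y<T$, $\psi_k\le g^-v_k(y)-y\le M_k$. The last inequality is strict unless $y=a_k$, because $g^-r_k>1$.
- (c) For an item with $y\ge T_0$, $\psi_k\le g^+v_k(y)-y\le M_k$ by (3). The last inequality is strict unless $y=T_0$.
- (d) For an item with $T\le y<T_0$, $\psi_k\le M_k+\Lambda(T_0-T)$. Indeed, $g^+v_k(y)-y$ is $\Lambda$-Lipschitz and equals $M_k$ at $T_0$.

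*Case $T<T_0$.* The bounds give $\Gamma\le(n\Lambda-Q)(T_0-T)<0$.

*Case $T>T_0$.* Items have $\psi_k\le M_k$ by (b) and (c). Each anchor has $\psi_k\le M_k-3(T-T_0)$. For $y\ge T$, this holds because $g^+v_k(y)-y$ has slope below $-3$ on $[T_0,1]$. For $y<T$, it follows from $T\le2$ and
$$\psi_k\le g^-r_kT_0=M_k+T_0-(g^+-g^-)r_kT_0\le M_k-13T_0\le M_k-6.$$
Hence $\Gamma\le(Q-3N)(T-T_0)<0$.

*Case $T=T_0$.* Here $\Gamma\le0$ by (a)–(c). Since $\nu'<\nu a_k/T_0<\nu$, equality holds exactly when all anchors have $y_k=T_0$ and all items have $y_k\in\{a_k,T_0\}$. For $I=\{k\le n:y_k=a_k\}$, the constraint $\sum_ky_k=QT_0$ then becomes the left side of (4).

Therefore $\phi=0$ for positive instances of BALANCED SUM, and $\phi<0$ for negative ones. ∎

### Two lemmas for Proposition 4

We call the positive part of a linear form a *hinge*.

**Lemma 1 (Prescribing CVaR).** *Let $\mathbf r>0$ and $\boldsymbol\ell_1,\dots,\boldsymbol\ell_J$ be rational vectors with $J\|\boldsymbol\ell_j\|_\infty\le\alpha\min\{1,\min_ir_i\}$ for all $j$. There is a distribution with $J+2$ scenarios, all returns at least $-1$, and mean $\mathbf r$, such that $\rho(\mathbf x)=\sum_j(\boldsymbol\ell_j^\top\mathbf x)^+$ for $\mathbf x\ge0$.*

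*Proof.* Use the following scenarios:

- the return $-(J/\alpha)\boldsymbol\ell_j$ with probability $\alpha(1-\alpha)/J$, for each $j$;
- the return $0$ with probability $1-\alpha$;
- the non-negative return $\alpha^{-2}\big(\mathbf r+(1-\alpha)\sum_j\boldsymbol\ell_j\big)$ with probability $\alpha^2$.

The mean is $\mathbf r$. For $\mathbf x\ge0$, the variable $X=-\mathbf R^\top\mathbf x$ satisfies $\mathbb P(X>0)\le1-\alpha\le\mathbb P(X\ge0)$. Thus $\eta=0$ is a minimizer in (1), which gives the formula. ∎

Take a SUBSET SUM instance with positive integers $a_1,\dots,a_n$ and integer target $1\le b\le\sum_ja_j$. Let $A$ be the least power of ten with $A\ge\sum_ja_j$, and put
$$\omega_j=10^{-j},\qquad\gamma=\frac{\omega_n^2}{100A}.$$
For $\xi\in\mathbb R^n_+$ and $\sigma\ge0$, define $s(\xi)=\sum_j\xi_j$ and
$$H(\xi,\sigma)=\sum_j\omega_j\xi_j+2\sum_{i<j}(\omega_j\xi_i+\omega_i\xi_j-\omega_i\omega_j\sigma)^++\frac{\omega_n}A\Big|\sum_j\frac{a_j\xi_j}{\omega_j}-b\sigma\Big|.$$
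This is a sum of $O(n^2)$ hinges. It is positive away from the origin and $2$-Lipschitz for the $\ell_1$ norm.

**Lemma 2 (after Matsui 1996).** *If the instance is positive, then $H(\xi,1)=s(\xi)^2$ for some non-zero $\xi\in\prod_j\{0,\omega_j\}$. If it is negative, then $H(\xi,1)\ge s(\xi)^2+2\gamma$ for all $\xi\in\prod_j[0,\omega_j]$.*

*Proof.* Put $\chi_j=\xi_j/\omega_j\in[0,1]$. Then $H(\xi,1)-s(\xi)^2=Z+(\omega_n/A)\,|\mathbf a^\top\chi-b|$, where
$$Z=\sum_i\omega_i^2\chi_i(1-\chi_i)-2\sum_{i<j}\omega_i\omega_j\min\{\chi_i\chi_j,\,(1-\chi_i)(1-\chi_j)\}.$$
Since $Z=0$ on binary vectors, the first claim follows.

Let $d_i=\min\{\chi_i,1-\chi_i\}$. The minimum inside $Z$ is at most $d_i$. Also $\chi_i(1-\chi_i)\ge d_i/2$ and $\sum_{j>i}\omega_j\le\omega_i/9$. Hence
$$Z\ge\Big(\frac12-\frac29\Big)\sum_i\omega_i^2d_i\ge\frac14\sum_i\omega_i^2d_i.$$
If some $d_i\ge1/(2A)$, then $Z\ge\omega_n^2/(8A)\ge2\gamma$. Otherwise, rounding $\chi$ to a binary vector changes $\mathbf a^\top\chi$ by at most $1/2$. For a negative instance this gives $|\mathbf a^\top\chi-b|\ge1/2$, and $\omega_n/(2A)\ge2\gamma$. ∎

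### Proof of Proposition 4

We reduce from the SUBSET SUM instance above. Constants in $O(\cdot)$ depend only on $\alpha,\beta,\delta$. Let $N$ be the maximum of the encoding length of the instance and a sufficiently large such constant. Write $P=F-\lambda\Theta$ for the payoff divided by $\beta$.

**Step 1: constants of the table.** Some piece of $g$ is non-constant, so its interior contains a rational point $\nu$ with $g'(\nu)>0$. Set $B=2\nu$ and $G(z)=g(Bz)$. Near $\zeta=0$,
$$G(\tfrac12+\zeta)=G_0+G_1\zeta+G_2\zeta^2+O(|\zeta|^3),$$
with rational coefficients and $G_0,G_1>0$. For a rational $C>0$, define $\kappa_1,\kappa_2,q_1,q_2$ by
$$G_0(\kappa_1+\kappa_2)=\lambda,\qquad G_0(\kappa_1-\kappa_2)=C\,(G_0+G_1/2),\tag{5}$$
$$q_1=2G_1\kappa_2-C\,(G_1+G_2/2),\qquad q_2=G_1(\kappa_1-\kappa_2).$$
Fix $C$ so small that these four numbers are positive and
$$C\,\big(zG(z)-G_0/2\big)\le\tfrac\lambda2\,(z-\tfrac12)^+\qquad\text{for }0\le z\le1.\tag{6}$$
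Positivity holds for small $C$ because $\kappa_2\to\lambda/(2G_0)$ as $C\to0$. Inequality (6) holds for small $C$ because $zG(z)$ is non-decreasing, bounded, and Lipschitz near $1/2$.

Define
$$\Pi(y,\zeta)=G(\tfrac12+\zeta)\big[C(\tfrac12+\zeta)+\kappa_1y\big]+G(\tfrac12-\zeta)\,\kappa_2(y+2\zeta)-\lambda(\tfrac12+y+\zeta).$$
By (5), the linear terms at the origin vanish. With $\Pi_0=(CG_0-\lambda)/2$, we obtain
$$\Pi(y,\zeta)=\Pi_0-q_1\zeta^2+q_2\zeta y+O(|\zeta|^3+|y|^3).\tag{7}$$
The target is $K=\beta\Pi_0$. Put $c_*=q_2^2/(16q_1)$.

**Step 2: the markets.** Let $\iota$ be the power of ten in $(N^{-7}/10,\,N^{-7}]$, and put $h=\iota\gamma$. Let $\mu>0$ be a decimal with $O(N)$ digits that lies within $h$ of $2c_*/(G_0\kappa_1)$.

Market 2 has one asset with mean $\kappa_2\iota$ and $\rho_2(x)=\iota x$, built as in Step 2 of the proof of Proposition 3.

Market 1 has $n$ *active* assets with mean $C+\kappa_1\iota$. It also has one *filler* asset and some *auxiliary* assets, all with mean $C$. For a portfolio $\mathbf p\ge0$, let $\sigma$ be its total holding and $p_1,\dots,p_n$ its active holdings. Put
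$$\xi_j=p_j/\gamma,\qquad s=s(\xi),\qquad\Delta=\sum_j(\xi_j-\omega_j\sigma)^+.$$
The expected return of $\mathbf p$ is $C\sigma+\kappa_1hs$. The risk we aim for is
$$\rho^*(\mathbf p)=(hs-\mu h^2\gamma\sigma)^++h\Delta+\mu h^2H(\xi,\sigma).\tag{8}$$

The auxiliary assets produce this risk with polynomially bounded numbers. By homogeneity,
$$\frac{\rho^*(\mathbf p)}\iota=\Big(\sum_jp_j-\mu\iota\gamma^3\sigma\Big)^++\sum_j(p_j-\gamma\omega_j\sigma)^++\mu\iota\gamma\,H\big((p_1,\dots,p_n),\gamma\sigma\big).$$
This is a sum of $J_0=O(N^2)$ hinges in $u_{0,0}=\sigma$ and $u_{j,0}=p_j$, $1\le j\le n$. Every coefficient has absolute value at most $1$ and the form $\pm\sum_{d=0}^Dc_d10^{-d}$, with digits $c_d$ and a common $D=O(N)$.

Introduce an auxiliary asset with holding $u_{i,d}$ for each $0\le i\le n$ and $1\le d\le D$. Set
$$E=\sum_{i=0}^n\sum_{d=1}^D|u_{i,d}-u_{i,d-1}/10|,$$
so that $|u_{i,d}-10^{-d}u_{i,0}|\le E$. In every hinge, replace each term $c_d10^{-d}u_{i,0}$ by $c_du_{i,d}$, and call the new sum of hinges $S$. Then $|S-\rho^*/\iota|\le ME$ for $M=9(n+1)DJ_0$. Hence $\rho_1=\iota\,(S+ME)$ satisfies
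$$\rho_1\ge\rho^*,\qquad\text{with equality when }E=0.\tag{9}$$

As a function of the holdings, $\rho_1$ is a sum of $O(N^2)$ hinges. Their coefficients are integer multiples of $\iota/10$ of magnitude $O(\iota N^4)$. Since $\iota N^6\le1/N$, Lemma 1 gives a distribution with risk $\rho_1$ and the prescribed means. All numerators and denominators in both markets are polynomially bounded in $N$.

**Step 3: an upper bound on the payoff.** Consider a feasible solution with $P\ge\Pi_0$, and write
$$z_1=\tfrac12+\zeta,\qquad z_2=\tfrac12-\zeta,\qquad\Theta=\tfrac12+\theta,\qquad y=\Theta-z_1.$$
Both risks are non-negative, so $\theta\ge|\zeta|$ and $0\le y\le2\theta$. The gross returns satisfy $U_1\le Cz_1+\kappa_1\iota$ and $U_2\le\kappa_2\iota$. By (6),
$$P\le\Pi_0-\lambda\theta/2+(\kappa_1+\kappa_2)\iota.$$
Hence $\theta$, $|\zeta|$ and $y$ are $O(\iota)$.

Apply the notation of Step 2 to $\mathbf p=\mathbf x_1/z_1$, so that $\sigma\le1$. Put $e=y-z_1hs$. The risk constraint $z_1\rho_1(\mathbf p)\le y$, together with (8) and (9), gives
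$$e\ge z_1\big[h\Delta+\mu h^2(H(\xi,\sigma)-\gamma)\big].\tag{10}$$
Moreover, $U_1=Cz_1\sigma+\kappa_1(y-e)$ and $U_2\le\kappa_2(\Theta-z_2)=\kappa_2(y+2\zeta)$. Therefore
$$P\le\Pi(y,\zeta)-G(z_1)\big[Cz_1(1-\sigma)+\kappa_1e\big].\tag{11}$$

**Step 4: localization at scale $h$.** Since $y$ and $|\zeta|$ are $O(\iota)$, expansion (7) gives $\Pi\le\Pi_0-q_1\zeta^2/2+O(y^2)$. Combining this with (11) and $P\ge\Pi_0$ yields
$$\tfrac{q_1}2\zeta^2+G(z_1)\big[Cz_1(1-\sigma)+\kappa_1e\big]\le O(y^2).\tag{12}$$
In particular, $e\le O(\iota)\,y$.

By (10), $e\ge-O(h^2)$ and $z_1h\Delta\le e+O(h^2)$. Since $s\le1/9+\Delta$,
$$y=e+z_1hs\le2e+O(h)\le O(\iota)\,y+O(h).$$
Thus $y=O(h)$. Substituting in (12) and (10), we get
$$|e|=O(h^2),\qquad|\zeta|=O(h),\qquad1-\sigma=O(h^2),\qquad\Delta=O(h).$$
It follows that $s$ and $H(\xi,\sigma)$ are $O(1)$, and that $y=hs/2+O(h^2)$.

**Step 5: negative instances.** Maximizing the quadratic part of (7) over $\zeta$ gives
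$$\Pi(y,\zeta)\le\Pi_0+\frac{q_2^2y^2}{4q_1}+O(h^3)=\Pi_0+c_*h^2s^2+O(h^3).$$
By the choice of $\mu$, we have $G(z_1)z_1\kappa_1\mu=c_*+O(h)$. So (10) and (11) yield
$$P\le\Pi_0+c_*h^2\big(s^2-H(\xi,\sigma)+\gamma\big)+O(h^3).$$
Let $\bar\xi_j=\min\{\xi_j,\omega_j\}$. Then $\|\xi-\bar\xi\|_1\le\Delta=O(h)$, and therefore
$$s^2-H(\xi,\sigma)=s(\bar\xi)^2-H(\bar\xi,1)+O(h).$$
For a negative instance, Lemma 2 and the identity $h^3=\iota\gamma h^2$ give
$$P\le\Pi_0-\big(c_*-O(\iota)\big)\gamma h^2<\Pi_0.$$
This contradicts $P\ge\Pi_0$. Hence $\phi<K$.

**Step 6: positive instances.** Take $\xi$ from Lemma 2, so that $\omega_n\le s\le1/9$. Set
$$p_j=\gamma\xi_j,\qquad u_{0,d}=10^{-d},\qquad u_{j,d}=10^{-d}p_j\qquad(1\le j\le n,\ 1\le d\le D).$$
These holdings total at most $\gamma+(1+\gamma)/9<1$. Place the remainder in the filler, so that $\sigma=1$ and $E=\Delta=0$. Then $\rho_1(\mathbf p)=hs+\mu h^2(s^2-\gamma)$.

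Choose $\zeta=q_2hs/(4q_1)$, $z_1=\frac12+\zeta$, $z_2=\frac12-\zeta$, and
$$\mathbf x_1=z_1\mathbf p,\qquad y=z_1\rho_1(\mathbf p),\qquad\Theta=z_1+y,\qquad x_2=(y+2\zeta)/\iota.$$
Both risk constraints hold with equality. Also $x_2\ge0$ and $x_2=O(\gamma)$, so $x_2\le z_2$ once $\gamma$ is below a fixed constant. We may assume this: multiplying all $a_j$ and $b$ by a fixed power of ten makes $\gamma$ small enough without changing the answer. The solution is therefore feasible.

For this solution, (10) and (11) are equalities and $y=hs/2+O(h^2)$. By (7),
$$P=\Pi_0+c_*h^2s^2-c_*h^2(s^2-\gamma)+O(h^3)\ge\Pi_0+\tfrac12c_*\gamma h^2.\tag{13}$$
Thus $\phi\ge K$ exactly for positive instances. ∎

### Proof of Theorem 2

Put $\epsilon=1/\lceil5/\varepsilon\rceil$.

**Step 1: reduction to step fees.** On each Lipschitz piece $[c,c')$ of $g_k$, consider a uniform grid so fine that $g_k$ varies by at most $\epsilon g_k(0)$ within a cell. Grid points have polynomial encoding length, and the grid is never listed.

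Starting from $b=c$, use bisection to find the first grid point $b'<c'$ with $g_k(b')>(1+\epsilon)g_k(b)$. If there is none, take $b'=c'$. Set $\tilde g_k=g_k(b)$ on $[b,b')$ and continue from $b'$. Finally, set $\tilde g_k(1)=g_k(1)$.

The function $\tilde g_k$ is a non-decreasing step function with
$$\tilde g_k\le g_k\le(1+2\epsilon)\tilde g_k.$$
It has $O(1+\epsilon^{-1}\log(1/g_k(0)))$ steps per piece. Let $F^*(\Theta)$ and $\tilde F(\Theta)$ be the largest net returns under the limit $\Theta$, for $g_k$ and $\tilde g_k$ respectively. Since $V_k\ge0$,
$$\tilde F(\Theta)\ge(1-2\epsilon)F^*(\Theta).\tag{14}$$
For the same reason, the true net return of any allocation with best responses is at least its net return under the $\tilde g_k$.

**Step 2: a fixed limit.** Compute $u_k=u_k(\Theta)$ by LP. Put
$$f_k(z)=\tilde g_k(z)V_k(z,\Theta),\qquad D=\sum_ku_k-1\ge0.$$
If $D=0$, the only allocation is $\mathbf z=\mathbf u$. Assume $D>0$.

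The values of $z_k$ that occur in feasible allocations form the interval $[(u_k-D)^+,u_k]$. Let $\bar f$ be the largest value of any $f_k$ on its interval. It is computed with one LP per market and step, and
$$\bar f\le\tilde F(\Theta)\le m\bar f.$$
If $\bar f=0$, any feasible allocation is optimal. Assume $\bar f>0$.

For integers $0\le i,j\le m/\epsilon$, define
$$z_k(i,j)=\min\Big\{z\in[0,u_k]:\ u_k-z\le\frac{i\epsilon D}m,\ \ f_k(z)\ge\frac{j\epsilon\bar f}m\Big\},$$
with value $+\infty$ if the set is empty. The inequality $f_k(z)\ge v$ holds exactly when some step of $\tilde g_k$, with left endpoint $b\le z$, has $\tilde g_k(b)V_k(z,\Theta)\ge v$. So $z_k(i,j)$ is also computed with one LP per step.

Now select one pair $(i_k,j_k)$ per market to maximize $\sum_kj_k$, subject to
$$\sum_ki_k\le m/\epsilon+m,\qquad\sum_kz_k(i_k,j_k)\le1.$$
A dynamic program does this in polynomial time. For each prefix of the markets and each pair of partial sums of the $i_k$ and $j_k$, it stores the least total budget.

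If $\mathbf z^*$ attains $\tilde F(\Theta)$, then
$$i_k=\Big\lceil\frac{m(u_k-z_k^*)}{\epsilon D}\Big\rceil,\qquad j_k=\Big\lfloor\frac{mf_k(z_k^*)}{\epsilon\bar f}\Big\rfloor$$
is an admissible selection. Hence the computed shares $z_k$ satisfy
$$\sum_kf_k(z_k)\ge\tilde F(\Theta)-\epsilon\bar f\ge(1-\epsilon)\tilde F(\Theta).$$

The unspent budget $d=1-\sum_kz_k\ge0$ obeys $D+d=\sum_k(u_k-z_k)\le(1+\epsilon)D$. Put
$$\vartheta=\frac d{D+d}\le\epsilon,\qquad\hat z_k=(1-\vartheta)z_k+\vartheta u_k.$$
Then $\sum_k\hat z_k=1$ and $z_k\le\hat z_k\le u_k$. As $\tilde g_k$ is non-decreasing and $V_k$ is concave and non-negative, $f_k(\hat z_k)\ge(1-\vartheta)f_k(z_k)$. Thus
$$\sum_kf_k(\hat z_k)\ge(1-2\epsilon)\tilde F(\Theta).\tag{15}$$
Solving the SAs' LPs at $(\hat z_k,\Theta)$ gives best responses. Part (i) follows from (14) and (15).

**Step 3: an endogenous limit.** Let $\Theta_0$ be the least feasible limit, found by LP, and take $\Theta_1$ from the proof of Proposition 1. Consider
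$$\Phi(\Theta)=(1-3\epsilon)\beta\tilde F(\Theta)-(1-\beta)\Theta,\qquad\Theta\ge\Theta_0.$$
As in Proposition 2, its maximum is the best value of finitely many LPs, each of polynomial size. It therefore has a maximizer $\Theta^\circ\le\Theta_1$ of polynomial encoding length. For a polynomially bounded integer $\kappa$, computable in advance, either $\Theta^\circ=\Theta_0$ or $\Theta^\circ-\Theta_0\ge2^{-\kappa}$.

Run Step 2 at $\Theta_0$ and at the points $\Theta_0+2^{-\kappa}(1+\epsilon)^j$, $j=0,1,\dots$, up to the first one beyond $\Theta_1$. Return the solution with the best payoff. There are polynomially many points, and one of them, $\hat\Theta$, satisfies
$$0\le\hat\Theta-\Theta^\circ\le\epsilon(\Theta^\circ-\Theta_0).$$
From $\Phi(\Theta^\circ)\ge\Phi(\Theta_0)$ and $\tilde F\ge0$ we get $(1-\beta)(\Theta^\circ-\Theta_0)\le\beta\tilde F(\Theta^\circ)$. Since $\tilde F$ is non-decreasing, (15) shows that the payoff found at $\hat\Theta$ is at least
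$$(1-2\epsilon)\beta\tilde F(\Theta^\circ)-(1-\beta)\Theta^\circ-\epsilon\beta\tilde F(\Theta^\circ)=\Phi(\Theta^\circ).$$
For every feasible limit $\Theta'$, (14) gives
$$\Phi(\Theta^\circ)\ge\Phi(\Theta')\ge(1-5\epsilon)\beta F^*(\Theta')-(1-\beta)\Theta'.$$
Since $5\epsilon\le\varepsilon$ and $F^*\ge0$, part (ii) follows. ∎

### Proof of Corollary 1

(i) In the reduction of Proposition 3, positive instances have $\phi=0$. Negative ones have $\phi\le-2^{-\kappa}$ for a polynomially bounded $\kappa$, because $\phi<0$ is the value of an LP of polynomial size. In the reduction of Proposition 4, (13) separates the two cases by $\beta c_*\gamma h^2/2$.

The net return never exceeds the largest asset mean. In either reduction, an $\varepsilon$ with polynomially bounded $\log(1/\varepsilon)$ therefore makes the error smaller than the gap, and the returned payoff decides the instance.

(ii) On a positive instance of Proposition 3, such an algorithm must return payoff $0$. On a negative instance, every feasible payoff is negative. The algorithm would thus decide BALANCED SUM. ∎
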